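# Higher-Order Distributional Ambiguity for Batch Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rontsis, Osborne and Goulart bound the Expected Improvement of a batch of $k$ points by its best case over all distributions that share two moments with the Gaussian posterior, and compute this bound by semidefinite programming. We tighten it using moments up to order $2r$, and determine the worst-case error for every $k$ and $r$, up to powers of $\log r$. In units of the Gaussian width of the batch, the error is of order $k^{1/2r}\sqrt{r/\log k}$ for $r\le\log k$. The original bound thus has error of order $\sqrt{k/\log k}$, whereas a smaller ambiguity set, which still has an exact semidefinite reformulation of polynomial size, has error bounded by a universal constant. Our main result is that for $r\ge\log k$ an explicit semidefinite program has error $(\log k)/r$, up to powers of $\log r$, and that no bound valid for all distributions with these moments does better. The proof rounds pseudo-distributions by means of a dimension-free bilinear estimate for the Ornstein–Uhlenbeck semigroup in complex time.

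## 1 Introduction

Batch Bayesian optimization searches for the minimum of an expensive function by running $k$ experiments at a time. A Gaussian process fitted to past observations predicts the outcomes $\xi\in\mathbb R^k$ of a candidate batch $X$ by a normal distribution $\mathcal N=\mathcal N(\mu(X),\Sigma(X))$. An acquisition function turns this prediction into a score, and the batch with the best score is run next.

The usual score is a $k$-dimensional integral. One can avoid the integral by retaining only some moments of $\mathcal N$ and optimizing over the distributions consistent with them. This paper asks how much is lost in doing so, and how many moments make the loss small.

We suppress the dependence on $X$ and assume $\Sigma\succ0$. Logarithms are natural, $c$ and $C$ denote positive universal constants, and
$$K=\lceil\log(k+1)\rceil .$$

### 1.1 Expected improvement and its optimistic bound

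Let $\underline y$ be the smallest value observed so far. Put $g_0=0$, $g_i(\xi)=\xi_i-\underline y$ for $1\le i\le k$, and $g=\min_i g_i$. The multi-point Expected Improvement, signed so that smaller is better, is
$$\alpha=\mathbb E_{\mathcal N}[g(\xi)].$$

The *Optimistic Expected Improvement* (OEI) of Rontsis et al. (2017) is the infimum of $\mathbb E_{\mathbb P}[g]$ over all $\mathbb P$ with mean $\mu$ and covariance $\Sigma$. Their Theorem 1 identifies it with the value of a semidefinite program (SDP). They assess its distance from $\alpha$ by experiment, and suggest tightening it by further constraints on $\mathbb P$.

We measure this distance in units of the Gaussian width
$$\omega=\mathbb E_{\mathcal N}\max(0,\mu_1-\xi_1,\dots,\mu_k-\xi_k).$$
With $\sigma^2=\max_i\Sigma_{ii}$, one has $\sigma/\sqrt{2\pi}\le\omega\le\sigma\sqrt{2K}$. If all $\mu_i\le\underline y$, then $\omega\le|\alpha|$, and our upper bounds are relative errors. One cannot normalize by $|\alpha|$ in general: as the means grow, $\alpha$ decays like a Gaussian tail, while finitely many moments force only polynomial decay.

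### 1.2 Related work

The two-moment bound also appears in discrete choice as the cross moment model (Mishra et al., 2012). Ahipasaoglu et al. (2019) reduce it to a concave maximization over the simplex, which speeds up its evaluation without changing its value. Sum-of-squares relaxations of higher moment problems go back to Lasserre (2002) and Bertsimas and Popescu (2005). Our program $(P_r)$ is the standard relaxation of this kind, and our contribution is its analysis. General convergence rates, such as those of Schlosser et al. (2024), concern compact domains and have constants that depend on the dimension.

The superlevel sets of $g$ are intersections of $k$ halfspaces. Klivans et al. (2026) show that moments up to order $\tilde O(k^3)$ determine the Gaussian probability of such a set to constant accuracy. For the optimistic expectation of $g$ we obtain an order nearly linear in $\log k$ and in the inverse accuracy, together with a semidefinite certificate and a nearly matching lower bound.

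Comparisons of expected maxima up to a constant factor follow from the majorizing measure theorem (Talagrand, 2021); van Handel (2025) treats arbitrary means. Our upper bound for $r\le K$ applies this chaining method, which cannot give an error tending to zero. For the centered Gaussian value alone, Meka (2015) gives a deterministic polynomial-time approximation scheme. It does not bound the expectation under other distributions, and we do not claim to improve its running time.

Our rounding argument is related to the approximation of nonnegative functions by low-degree squares in lower bounds for extended formulations (Lee et al., 2015). In particular, arXiv:2612.35578 proves such an approximation on the Boolean cube after noise. Here we need a Gaussian statement, for the pairing with a pseudo-distribution, that spends a nearly optimal amount of noise. The use of a conformal map of a lens in complex time is borrowed from Eskenazis and Ivanisvili (2020).

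## 2 Higher-order ambiguity sets for Bayesian optimization

We consider two computable bounds of order $r\ge1$. Both equal OEI at $r=1$.

- The first is the exact value of an optimistic problem, has polynomial size, and has error $O(\omega)$ at $r=K$.
- The second converges to $\alpha$ at a nearly optimal rate.

Let $\mathcal P_r$ be the set of distributions whose moments of order at most $2r$ equal those of $\mathcal N$. The best lower bound that these moments imply is
$$\alpha_r^{\rm mom}=\inf_{\mathbb P\in\mathcal P_r}\mathbb E_{\mathbb P}[g].$$

The first bound uses the higher moments of pairwise differences only. Set $\xi_0=\mu_0=\underline y$, and let $d_{ij}^2$ be the variance of $\xi_i-\xi_j$ under $\mathcal N$. Let $\mathcal Q_r$ consist of the distributions with mean $\mu$, covariance $\preceq\Sigma$, and
$$\mathbb E_{\mathbb P}\big[(\xi_i-\mu_i-\xi_j+\mu_j)^{2s}\big]\le(2s-1)!!\,d_{ij}^{2s}\qquad(0\le i<j\le k,\ 2\le s\le r).$$
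Define $\alpha_r^{\rm pair}=\inf_{\mathbb P\in\mathcal Q_r}\mathbb E_{\mathbb P}[g]$.

The associated program has variables $\pi\in\mathbb R^{k+1}$ and $Z=[z_0,\dots,z_k]\in\mathbb R^{k\times(k+1)}$. We write $z_{li}$ for entry $i$ of $z_l$, with $z_{l0}=0$ and $0/0=0$:
$$
\begin{aligned}
\min\quad&\sum_{l=1}^k\big(\pi_l(\mu_l-\underline y)+z_{ll}\big)\\
\text{s.t.}\quad&\sum_{l=0}^k\pi_l=1,\qquad\sum_{l=0}^kz_l=0,\qquad
\begin{bmatrix}\Sigma&Z\\Z^T&\operatorname{diag}(\pi)\end{bmatrix}\succeq0,\\
&\sum_{l=0}^k\frac{(z_{li}-z_{lj})^{2s}}{\pi_l^{2s-1}}\le(2s-1)!!\,d_{ij}^{2s}\qquad(0\le i<j\le k,\ 2\le s\le r).
\end{aligned}\tag{$Q_r$}
$$

The second bound uses all moments up to order $2r$:
$$\alpha_r^{\rm sos}=\sup\big\{\mathbb E_{\mathcal N}[q]:\ \deg q\le2r,\ \ g_i-q\text{ is a sum of squares for }i=0,\dots,k\big\}.\tag{$P_r$}$$
In terms of Gram matrices, this is an SDP with $k+1$ blocks of order $\binom{k+r}{r}$. For $r=1$ it is precisely the program of Rontsis et al. Their theorem is therefore the case $r=1$ of the following one.

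**Theorem 1.** *For every $r\ge1$, the bound $\alpha_r^{\rm pair}$ equals the optimal value of $(Q_r)$, which can be written as an SDP with one block of order $2k+1$ and $O(k^3r^2)$ blocks of order at most two. Moreover,*
$$\mathrm{OEI}\le\alpha_r^{\rm pair}\le\alpha_r^{\rm sos}\le\alpha_r^{\rm mom}\le\alpha .$$
*The three bounds are nondecreasing in $r$ and equal OEI at $r=1$.*

*Proof.* See Appendix A. ∎

The next result quantifies the gain at low orders.

**Theorem 2.** *For $1\le r\le K$ and all $\mu,\Sigma,\underline y$,*
$$\alpha-\alpha_r^{\rm pair}\le C\sqrt{r/K}\;k^{1/2r}\,\omega .$$
*In particular, the polynomial-size program $(Q_K)$ has error at most $C\omega$.*

*Proof.* See Appendix B. ∎

The pairwise bound need not converge to $\alpha$. For $k=1$, $\mu=\underline y=0$ and $\Sigma=1$, a random sign lies in every $\mathcal Q_r$ and gives $-1/2$, while $\alpha=-1/\sqrt{2\pi}$. Our main result is that $(P_r)$ does converge, at a rate in which the batch size enters only through its logarithm.

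**Theorem 3.** *For $r\ge K$ and all $\mu,\Sigma,\underline y$,*
$$\alpha-\alpha_r^{\rm sos}\le C\,\frac Kr\,\log^4(2r)\;\omega .$$

*Proof.* See Appendix C. ∎

A dual solution of $(P_r)$ splits the Gaussian moments into $k+1$ pseudo-distributions, one for each piece of $g$. Each has a polynomial density, which may be negative in places. We show that running the Ornstein–Uhlenbeck semigroup for a time $t$ of about $K/r$ removes almost all the negative mass. The smoothed densities then nearly form a randomized rule for selecting a piece, and no such rule beats $\alpha$. The smoothing costs only $(e^t-1)\omega$.

These estimates carry over to batch selection. Suppose that $\hat X$ minimizes a lower bound with error at most $\varepsilon\omega$ over some set of batches. Then $\alpha(\hat X)\le\inf_X\alpha(X)+\varepsilon\,\omega(\hat X)$, the infimum being over the same set.

## 3 Worst-case analysis

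We now show that the remaining error is inherent in the moment information. For $\bullet\in\{\mathrm{pair},\mathrm{sos},\mathrm{mom}\}$, let
$$\Gamma^\bullet(k,r)=\sup_{\mu,\ \underline y,\ \Sigma\succ0}\frac{\alpha-\alpha_r^\bullet}{\omega}.$$
By Theorem 1, $\Gamma^{\rm mom}\le\Gamma^{\rm sos}\le\Gamma^{\rm pair}$.

**Theorem 4.** *For every $k\ge1$,*
$$\Gamma^{\rm mom}(k,r)\ge
\begin{cases}
c\sqrt{r/K}\;k^{1/2r},&1\le r\le K,\\[4pt]
c\,\dfrac Kr\,\log^{-3/2}(2r/K),&r\ge K.
\end{cases}$$

*Proof.* See Appendix D. ∎

At low orders, independent outcomes can each conceal a distant atom of mass $1/k$. At high orders, a Gaussian restricted to a lattice has nearly the right moments, but a maximum of $k$ affine functions detects the lattice.

Theorems 2–4 give the following picture.

| Order | Program | Size | Worst-case error, in units of $\omega$ |
|---|---|---|---|
| $r=1$ | OEI | polynomial | $\Theta(\sqrt{k/K})$ |
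| $1\le r\le K$ | $(Q_r)$ | polynomial | $\Theta(k^{1/2r}\sqrt{r/K})$ |
| $r=K$ | $(Q_K)$ | polynomial | $\Theta(1)$ |
| $r\ge K$ | $(P_r)$ | $(k+1)^{O(r)}$ | $K/r$, up to powers of $\log(2r)$ |

**Corollary 5.** *For $\varepsilon$ below a universal constant, the least $r$ with $\Gamma^{\rm sos}(k,r)\le\varepsilon$ satisfies*
$$\frac{cK}{\varepsilon\log^{3/2}(1/\varepsilon)}\le r\le\frac{CK}{\varepsilon}\log^4\frac K\varepsilon .$$
*The same holds for $\Gamma^{\rm mom}$.*

*Proof.* The upper bound follows from Theorem 3. By Theorem 4 and monotonicity, a sufficiently small error $\varepsilon$ requires $r\ge K$ and $(r/K)\log^{3/2}(2r/K)\ge c/\varepsilon$. ∎

## 4 Conclusions

The error of the optimistic bound can be reduced from order $\sqrt{k/\log k}$ to a constant while keeping an exact SDP of polynomial size. For error $\varepsilon$, moments up to order about $(\log k)/\varepsilon$ are necessary and sufficient, and sums of squares certify the bound.

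Some questions remain. The upper and lower bounds for $r\ge K$ differ by powers of $\log r$. At fixed small accuracy, $(P_r)$ has quasi-polynomial size. We do not claim that $\alpha_r^{\rm sos}=\alpha_r^{\rm mom}$ for $r\ge2$, and we have not studied the differentiability or numerical behavior of the new bounds.

## Appendix A. Values of the Lower Bounds

This appendix proves Theorem 1 and fixes the coordinates used afterwards. Conditioning on the active piece, as we do here, is a standard device; see Bertsimas et al. (2006).

Let $\mathcal H_d$ be the space of real polynomials of degree at most $d$. Call a linear functional $L$ on $\mathcal H_{2r}$ *positive* if $L(q^2)\ge0$ for all $q\in\mathcal H_r$. Semidefinite duality gives
$$\alpha_r^{\rm sos}=\min\Big\{\sum_{i=0}^kL_i(g_i):\ L_i\text{ positive},\ \sum_{i=0}^kL_i=\mathbb E_{\mathcal N}\text{ on }\mathcal H_{2r}\Big\}.\tag{1}$$
Indeed, the feasible set in (1) is compact, and $L_i=\mathbb E_{\mathcal N}/(k+1)$ is strictly feasible because $\Sigma\succ0$.

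*Proof of Theorem 1.* The matrix inequality in $(Q_r)$ says that $\pi\ge0$, that $z_l=0$ whenever $\pi_l=0$, and that $\sum_lz_lz_l^T/\pi_l\preceq\Sigma$.

Given $\mathbb P\in\mathcal Q_r$, let $I$ be the first index minimizing $g_i(\xi)$. Put $\pi_l=\mathbb P(I=l)$ and $z_l=\mathbb E_{\mathbb P}[(\xi-\mu)1_{I=l}]$. By the conditional Jensen inequality this point is feasible, and its objective is $\mathbb E_{\mathbb P}[g]$.

Conversely, given a feasible point, place mass $\pi_l$ at $\mu+z_l/\pi_l$. This distribution lies in $\mathcal Q_r$. Since $g\le g_l$, its expectation of $g$ is at most the objective. This proves exactness.

The constraint $t^{2s}\le\tau\pi^{2s-1}$, with $\tau,\pi\ge0$, holds exactly when there are nonnegative numbers $t_0=\pi$, $t_1\ge|t|$, $t_2,\dots,t_{2s}=\tau$ with $t_j^2\le t_{j-1}t_{j+1}$ for $0<j<2s$. These are $O(s)$ matrix inequalities of order at most two, which gives the stated size.

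Next take $(L_l)$ feasible in (1), and put $\pi_l=L_l(1)$ and $z_l=L_l(\xi-\mu)$. If $\pi_l=0$, then $z_l=0$ by Cauchy–Schwarz. Otherwise, for $v\in\mathbb R^k$ let $t=v\cdot(\xi-\mu)$ and $\bar t=v\cdot z_l/\pi_l$. The univariate polynomial $t^{2s}-\bar t^{2s}-2s\bar t^{2s-1}(t-\bar t)$ is nonnegative, hence a sum of squares. So $\pi_l\bar t^{2s}\le L_l(t^{2s})$ for $1\le s\le r$. Summing over $l$ shows that $(\pi,Z)$ is feasible in $(Q_r)$, and it has the same objective. Thus $\alpha_r^{\rm pair}\le\alpha_r^{\rm sos}$.

Every $q$ feasible in $(P_r)$ satisfies $q\le g$ and has the same expectation throughout $\mathcal P_r$, which contains $\mathcal N$. Thus $\alpha_r^{\rm sos}\le\alpha_r^{\rm mom}\le\alpha$. Monotonicity in $r$ follows from the definitions.

Finally, adding independent centered noise turns any member of $\mathcal Q_1$ into a member of $\mathcal P_1$. This cannot increase $\mathbb E[g]$, since $g$ is concave. Hence $\mathrm{OEI}=\alpha_1^{\rm mom}\le\alpha_1^{\rm pair}$. ∎

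**Standard coordinates.** Put $x=\Sigma^{-1/2}(\mu-\xi)$, and write
$$-g_i=\ell_i(x)=b_i+a_i\cdot x,\qquad f=\max_i\ell_i,\qquad a_0=0,\quad b_0=0.$$
From now on, $\mathbb E$ and $\|\cdot\|_p$ refer to the standard Gaussian measure $\gamma$ unless another measure is indicated. Then
$$-\alpha=\mathbb Ef,\qquad\omega=\mathbb E\max_ia_i\cdot x,\qquad\sigma=\max_i|a_i|.$$

## Appendix B. Accuracy at Low Orders

We use the majorizing measure theorem in the following form (Talagrand, 2021, Chapter 2). The set $A=\{a_0,\dots,a_k\}$ has successively finer partitions $\mathcal A_0=\{A\},\mathcal A_1,\dots$ with $|\mathcal A_t|\le2^{2^t}$ and
$$\sum_{t\ge0}2^{t/2}\operatorname{diam}A_t(a)\le C\omega\qquad(a\in A),\tag{2}$$
where $A_t(a)$ is the cell of $\mathcal A_t$ containing $a$.

*Proof of Theorem 2.* Fix $\mathbb P\in\mathcal Q_r$. Since $\mathbb Ef\ge\max_ib_i$,
$$\mathbb E_{\mathbb P}f-\mathbb Ef\le\mathbb E_{\mathbb P}\max_ia_i\cdot x .$$
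For a unit vector $v$ parallel to some $a_i-a_j$, we have $\mathbb E_{\mathbb P}(v\cdot x)^{2s}\le(2s-1)!!\le s^s$ for $s\le r$.

Let $t_1$ be the least $t\ge1$ with $2^{2^t}\ge k+1$. We may take $\mathcal A_{t_1}$ to consist of singletons. Choose a representative in each cell, taking $0$ for the cell of $\mathcal A_0$. Let $U_t$ be the set of normalized nonzero differences between the representatives of a cell of $\mathcal A_t$ and of its parent. Then $|U_t|\le\min(2^{2^t},k+1)$.

Put $W_t=2^{-t/2}\max_{v\in U_t}|v\cdot x|$, an empty maximum being zero. Telescoping and (2) give
$$\max_ia_i\cdot x\le C\omega\max_{1\le t\le t_1}W_t .$$

If $s=2^t\le r$, then $\mathbb E_{\mathbb P}W_t^{2s}\le2^s$. Hence $\mathbb E_{\mathbb P}(W_t-2)^+\le2\,\mathbb E_{\mathbb P}(W_t/2)^{2s}\le2^{1-s}$, and these terms have bounded sum.

For the other terms, let $\chi(y)=y^{-1/2}2^{y/2}$ and $y_*=\log_2(k+1)/r$. If $2^t>r$, the moment of order $2r$ gives
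$$\mathbb E_{\mathbb P}W_t\le\sqrt{r/2^t}\,|U_t|^{1/2r}\le\chi\big(\min(2^t/r,\,y_*)\big).$$
For $t<t_1$ we have $1<2^t/r<y_*$, and $\chi(y)\le C(y/y_*)\chi(y_*)$ for $1\le y\le y_*$. So these terms, together with the one for $t_1$, sum to at most $C\chi(y_*)$.

Since $\chi\ge1$, we conclude that $\mathbb E_{\mathbb P}\max_tW_t\le C\chi(y_*)\le C\sqrt{r/K}\,k^{1/2r}$. ∎

## Appendix C. Accuracy at High Orders

The proof of Theorem 3 rests on three lemmas. We first recall some standard facts (Janson, 1997).

The Hermite polynomials are defined by
$$\mathcal E_v(x)=\exp(v\cdot x-v\cdot v/2)=\sum_\beta v^\beta H_\beta(x)/\beta!,$$
where the dot product is bilinear for complex $v$. One has $\mathbb E\prod_j\mathcal E_{v_j}=\exp\sum_{i<j}v_i\cdot v_j$.

For complex $|z|\le1$, the operator $T_zH_\beta=z^{|\beta|}H_\beta$ is a contraction of $L^2$, and $T_z\mathcal E_v=\mathcal E_{zv}$. For $0<\rho\le1$, the operator $T_\rho$ is self-adjoint and
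$$T_\rho\phi(x)=\int\phi\big(\rho x+\sqrt{1-\rho^2}\,x'\big)\,d\gamma(x').\tag{3}$$
Nelson's hypercontractive inequality states that $\|T_\rho\phi\|_{1+\rho^{-2}}\le\|\phi\|_2$.

Fix a polynomial $w$ and $\rho<1$. For $|\zeta|,|z|\le\rho$, write $T_z=T_\rho T_{z/\rho}$, and likewise for $\zeta$. The inequalities of Nelson and Hölder show that $\mathbb E[w\,T_\zeta\phi\,T_z\psi]$ is a bounded bilinear form in $(\phi,\psi)\in L^2\times L^2$, uniformly in such $\zeta,z$. Approximating $\phi$ and $\psi$ by polynomials shows that it is holomorphic in $(\zeta,z)$ on the open bidisc.

For nonreal $z$, the function $T_z\psi$ need not be bounded when $\psi$ is. The first lemma shows that it nevertheless acts as a bounded multiplier on sufficiently smoothed functions.

**Lemma 6.** *Let $w$ be a polynomial, $\phi\in L^2$ and $\psi\in L^\infty$. If $|\zeta|,|z|<1$ and*
$$4|\zeta|^2(\operatorname{Im}z)^2\le(1-|\zeta|^2)(1-|z|^2),\tag{4}$$
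*then $|\mathbb E[w\,T_\zeta\phi\,T_z\psi]|\le\|w\|_2\|\phi\|_2\|\psi\|_\infty$.*

*Proof.* For complex $a,d$, define $S_{a,d}$ on polynomials by comparing coefficients of $v$ in
$$(S_{a,d}\mathcal E_v)(x,x')=\mathcal E_{av}(x)\,\mathcal E_{dv}(x').$$
For real $u,v$, the Hermitian inner product of $S_{a,d}\mathcal E_u$ and $S_{a,d}\mathcal E_v$ in $L^2(\gamma\otimes\gamma)$ is $\exp((|a|^2+|d|^2)\,u\cdot v)$. So the $S_{a,d}H_\beta$ are orthogonal, with norms $(|a|^2+|d|^2)^{|\beta|/2}\|H_\beta\|_2$. In particular, $S_{a,d}$ is a contraction if $|a|^2+|d|^2\le1$.

Let $d=\sqrt{1-|z|^2}$ and $d'=\zeta(1-z^2)/d$. We claim that, for polynomials $w,\phi,\psi$,
$$\mathbb E[w\,T_\zeta\phi\,T_z\psi]=\iint\psi(x)\,(S_{z,d}w)(x,x')\,(S_{\zeta z,d'}\phi)(x,x')\,d\gamma(x)\,d\gamma(x').\tag{5}$$
For $w=\mathcal E_u$, $\phi=\mathcal E_v$ and $\psi=\mathcal E_s$, both sides equal
$$\exp(\zeta\,u\cdot v+z\,u\cdot s+\zeta z\,v\cdot s),$$
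because $\zeta z^2+dd'=\zeta$. Comparing coefficients proves the claim. By continuity, (5) extends to $\psi\in L^2$.

We have $|z|^2+d^2=1$. Since $|1-z^2|^2=(1-|z|^2)^2+4(\operatorname{Im}z)^2$, the inequality $|\zeta z|^2+|d'|^2\le1$ is equivalent to (4). Cauchy–Schwarz in (5) now proves the lemma for polynomial $\phi$, and continuity gives the general case. ∎

The second lemma extends positivity from squares of polynomials to squares of smoothed bounded functions. Approximating these functions in $L^4$ would lead to the heat-smoothing conjecture in $L^{4/3}$, which has been disproved (arXiv:2612.36345). Lemma 6 avoids that step.

In the rest of this appendix, $r\ge2$, $D=\lfloor r/2\rfloor$ and $m=\lceil\log^2r\rceil$.

**Lemma 7.** *Let $w$ be a real polynomial with*
$$\|w\|_2\le1,\qquad0\le\mathbb E[wq^2]\le\|q\|_2^2\quad(q\in\mathcal H_D).\tag{6}$$
*If $3m/r\le h\le1$, then every bounded real $\phi$ satisfies*
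$$\mathbb E\big[w\,(T_{e^{-h}}\phi)^2\big]\ge-2e^{-rh/(12m)}\|\phi\|_\infty^2 .$$

*Proof.* Assume $\|\phi\|_\infty=1$. Put $z_0=e^{-h/m}$ and $\psi=T_{z_0^{m-1}}\phi$, so that $\|\psi\|_\infty\le1$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $D$, and define
$$\Delta(z)=\mathbb E[w\,(T_{z^m}\phi)(T_z\psi)]-\mathbb E[w\,(\Pi T_{z^m}\phi)(\Pi T_z\psi)].$$
At $z_0$, both $T_{z^m}\phi$ and $T_z\psi$ equal $T_{e^{-h}}\phi$, and the second expectation is nonnegative by (6). It therefore suffices to bound $|\Delta(z_0)|$.

The function $\Delta$ is holomorphic on the unit disc. If $\phi_j,\psi_l$ are the Hermite components of degrees $j,l$, its Taylor series is
$$\sum_{\max(j,l)>D}z^{mj+l}\,\mathbb E[w\phi_j\psi_l].$$
Thus $\Delta$ vanishes at $0$ to order at least $D+1\ge r/2$.

Consider the lens
$$U=\{z:\ 2|\operatorname{Im}z|<\sqrt m\,(1-|z|^2)\}.$$
Since $mt^m(1-t)\le1-t^m$ for $t\in[0,1]$, condition (4) holds on $U$ with $\zeta=z^m$. So the first expectation in $\Delta$ has modulus at most $1$ there. The second also has modulus at most $1$, because (6) describes a real symmetric operator of norm at most $1$ on $\mathcal H_D$. Hence $|\Delta|\le2$ on $U$.

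The map
$$v(z)=\frac{1-z}{1+z}=\frac{1-|z|^2-2i\operatorname{Im}z}{|1+z|^2}$$
sends $U$ onto the sector $|\arg v|<\theta=\arctan\sqrt m$. With $p=\pi/(2\theta)$, the function $(1-v^p)/(1+v^p)$ maps $U$ conformally onto the unit disc and fixes $0$. Writing $v_0=v(z_0)$, the Schwarz lemma gives
$$|\Delta(z_0)|\le2\Big(\frac{1-v_0^p}{1+v_0^p}\Big)^{r/2}\le2\exp(-rv_0^p).$$

Finally, $v_0=\tanh(h/2m)\ge h/(3m)\ge1/r$, and
$$p-1=\frac{\arctan(1/\sqrt m)}{\theta}\le\frac4{\pi\sqrt m}\le\frac{4}{\pi\log r}.$$
Therefore $v_0^{p-1}\ge e^{-4/\pi}>1/4$, and $v_0^p\ge h/(12m)$. ∎

We now fix the parameters
$$n=k+1,\qquad\Lambda=\log(nr),\qquad h=\frac{144\,m\Lambda}{r},\qquad J=\lceil3\log_2r\rceil,\qquad\rho=e^{-Jh}.$$

Let $L$ be a functional such that both $L$ and $\mathbb E-L$ are positive, and let $p=L(1)\in[0,1]$. Cauchy–Schwarz gives $|L(q)|\le\sqrt p\,\|q\|_2$ on $\mathcal H_r$. So there is a unique $u\in\mathcal H_r$, the *density* of $L$, with
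$$L(q)=\mathbb E[uq]\quad(q\in\mathcal H_r),\qquad\text{and it satisfies}\quad\|u\|_2\le\sqrt p .$$
The third lemma shows that smoothing makes $u$ almost nonnegative. We write $w^-=\max(-w,0)$.

**Lemma 8.** *If $h\le1$, then $\mathbb E(T_\rho u)^-\le p\,r^{-2}+(nr)^{-3}$.*

*Proof.* Let $\tau=(nr)^{-6}$. If $p<\tau$, the claim follows from $\|T_\rho u\|_2\le\sqrt p$. Assume $p\ge\tau$, and put $w_j=T_{e^{-jh}}u$ and $A_j=\|w_j\|_1$. Then $\mathbb Ew_j=p$ and $p\le A_j\le\sqrt p$.

Each $w_j$ satisfies (6). Indeed, for $q\in\mathcal H_D$ we have $\mathbb E[w_jq^2]=L(T_{e^{-jh}}q^2)$. By (3), the argument of $L$ is an average of squares of polynomials in $\mathcal H_D$. So this value lies between $0$ and $\mathbb E\,T_{e^{-jh}}q^2=\|q\|_2^2$.

Let $\phi=\operatorname{sign}(w_{j+1})$ and $F=T_{e^{-h}}\phi$. Then $\mathbb E[w_jF]=A_{j+1}$ and $\mathbb E[w_jF^2]\le A_j$. Apply Lemma 7 to $\phi-\lambda$, noting that $e^{-rh/(12m)}=\tau^2$. For every real $\lambda$,
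$$A_j-2\lambda A_{j+1}+\lambda^2p\ \ge\ \mathbb E[w_j(F-\lambda)^2]\ \ge\ -4\tau^2(1+\lambda^2).$$
Taking the discriminant gives
$$A_{j+1}^2\le(A_j+4\tau^2)(p+4\tau^2)\le(1+4\tau)^2A_j\,p .$$
Thus each step nearly halves the logarithm of $A_j/p$:
$$\log(A_{j+1}/p)\le\tfrac12\log(A_j/p)+4\tau .$$

Initially $\log(A_0/p)\le3\Lambda$, and $h\le1$ implies $\Lambda\le r/144$. Hence
$$\log(A_J/p)\le3\Lambda r^{-3}+8\tau\le r^{-2}.$$
It follows that $\mathbb Ew_J^-=(A_J-p)/2\le p\,r^{-2}$. ∎

*Proof of Theorem 3.* We have $Jh\le CK\log^4(2r)/r$. If $r=1$ or $Jh>1$, then $K\log^4(2r)/r\ge c$, and the result follows from $\alpha-\alpha_r^{\rm sos}\le\alpha-\alpha_K^{\rm pair}\le C\omega$. So assume $r\ge2$ and $Jh\le1$.

Let $(L_i)$ be optimal in (1), with densities $u_i$, and put $w_i=T_\rho u_i$. Since the $L_i$ sum to $\mathbb E$, the bound on $\|u_i\|_2$ and Lemma 8 give
$$\sum_iw_i=1,\qquad\mathbb Ew_i\ge0,\qquad\sum_i\|w_i\|_2\le\sqrt n,\qquad\sum_i\mathbb Ew_i^-\le2r^{-2}.\tag{7}$$

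Let $\tilde\ell_i(x)=\ell_i(x/\rho)$ and $\tilde f=\max_i\tilde\ell_i$. As $T_\rho\tilde\ell_i=\ell_i$,
$$-\alpha_r^{\rm sos}=\sum_iL_i(\ell_i)=\sum_i\mathbb E[w_i\tilde\ell_i]=\mathbb E\tilde f-\sum_i\mathbb E\big[w_i(\tilde f-\tilde\ell_i)\big].\tag{8}$$

We need a lower bound on the last sum that is uniform in the offsets $b_i$. Put
$$M(x)=\max_j|a_j\cdot x|/\rho,\qquad R=2\sqrt\Lambda\,\sigma/\rho,\qquad\beta_i=\max_jb_j-b_i .$$
Then $\tilde f-\tilde\ell_i\ge0$ and $|\tilde f-\tilde\ell_i-\beta_i|\le2M$. So $\tilde f-\tilde\ell_i$ lies within distance $2(M-R)^+$ of the interval $[c_i,c_i+4R]$, where $c_i=(\beta_i-2R)^+$. We can therefore write
$$\tilde f-\tilde\ell_i=c_i+\phi_i+\eta_i,\qquad0\le\phi_i\le4R,\qquad|\eta_i|\le2(M-R)^+ .$$

A standard normal variable $G$ satisfies $\mathbb E[((|G|-s)^+)^2]\le e^{-s^2/2}$ for $s\ge0$. Summing over the $k$ linear forms, with $s=2\sqrt\Lambda$, gives $\|\eta_i\|_2\le2\sqrt k\,\sigma/(\rho nr)$. By (7), and since $r\ge144\Lambda\ge16\sqrt\Lambda$,
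$$-\sum_i\mathbb E\big[w_i(\tilde f-\tilde\ell_i)\big]\le\frac{8R}{r^2}+\frac{2\sigma}{\rho r}\le\frac{3\sigma}{\rho r}\le\frac{9\sigma}r .$$

Finally, $\tilde f\le f+(\rho^{-1}-1)\max_ia_i\cdot x$ pointwise. Inserting both estimates in (8) yields
$$\alpha-\alpha_r^{\rm sos}\le(e^{Jh}-1)\,\omega+\frac{9\sigma}{r}\le\Big(2Jh+\frac{9\sqrt{2\pi}}r\Big)\omega\le C\frac Kr\log^4(2r)\,\omega .\qquad∎$$

## Appendix D. Limits of Moment Information

This appendix proves Theorem 4. Call a probability measure on $\mathbb R^N$ *matching* if it agrees with $\gamma$ on $\mathcal H_{2r}$.

Let $\nu$ be matching. Let $f$ be the maximum of $0$ and at most $k$ affine functions $\ell_i$, and let $\omega_f>0$ be the Gaussian expectation of the maximum of $0$ and their linear parts. Then
$$\Gamma^{\rm mom}(k,r)\ge\frac{\int f\,d\nu-\mathbb Ef}{\omega_f}.\tag{9}$$
To see this, pad the list with zero functions, and set $\underline y=0$ and $\xi_i=-\ell_i(x)-\epsilon x_i'$, where $x'$ is an independent standard Gaussian vector. The covariance is positive definite, and drawing $x$ from $\nu$ gives a member of $\mathcal P_r$. Now let $\epsilon\to0$.

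The first lemma repairs small errors in the moments. Corrections of this kind are familiar from statistical query lower bounds (Diakonikolas et al., 2017).

**Lemma 9.** *If a linear functional $\Phi$ on $\mathcal H_{2r}$ satisfies $|\Phi(q)|\le B\|q\|_2$, then $\Phi(q)=\mathbb E[\eta q]$ for some function $\eta$ with $|\eta|\le9^rB$.*

*Proof.* Hypercontractivity gives $\|q\|_4\le3^r\|q\|_2$. Together with $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$, this yields $\|q\|_2\le9^r\|q\|_1$. Extend $\Phi$ to $L^1$ by the Hahn–Banach theorem. ∎

The second lemma constructs the example for high orders. As in the lower bound of Meka (2015) for oblivious estimators, a discrete measure is tested against a maximum indexed by its own support.

**Lemma 10.** *Let $r\ge2$ and $1\le N\le r$. There are a matching $\nu$ on $\mathbb R^N$, a radius $R\le C\sqrt{N\log(2r/N)}$, and a set $S\ni0$ in the centered ball of radius $R$ with $|S|-1\le(Cr/N)^N$, such that*
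$$f(x)=\max_{a\in S}\big(a\cdot x-|a|^2/2\big)\qquad\text{satisfies}\qquad\int f\,d\nu-\mathbb Ef\ge cN^2/r .$$

*Proof.* Put
$$\lambda=12\sqrt r,\qquad s=\frac N{8e\lambda},\qquad j=2+\lfloor\log(r/N)\rfloor\le r,\qquad R^2=C_1(N+2j),$$
where $C_1\ge e$ is a universal constant chosen below. Then $R^2\le CN\log(2r/N)$ and $R^2\le Cr$.

*The lattice.* The unit ball has volume $V_N\le(2\pi e/N)^{N/2}$. By the Minkowski–Hlawka theorem, every dimension admits a lattice packing of balls of density at least $2^{-N}$ (Cassels, 1959). Hence some lattice $\mathcal L$ has minimum distance $\lambda$ and covolume at most $V_N\lambda^N$.

The lattice $\{x:\ x\cdot\theta\in2\pi\mathbb Z\text{ for all }\theta\in\mathcal L\}$ then has covolume $V\ge(2\pi/\lambda)^N/V_N$. Let $\mathcal L'$ be a uniformly random translate of it. The expected number of points of $\mathcal L'$ in any ball of radius $t$ is
$$V_Nt^N/V\le(et\lambda/N)^N .$$
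For $t=s$ this is at most $1/8$. By Markov's inequality we can fix a translate such that
$$\gamma\{x:\operatorname{dist}(x,\mathcal L')\le s\}\le\tfrac12,\qquad\#\{a\in\mathcal L':|a|\le R\}\le2(eR\lambda/N)^N .$$

Let $S=\{0\}\cup\{a\in\mathcal L':|a|\le R\}$, which has the required size, and let $d(x)=\operatorname{dist}(x,S)$. Since $\gamma\{|x|\le s\}\le(es^2/N)^{N/2}\le1/4$, we have
$$\mathbb E\,d^2\ge s^2/4 .\tag{10}$$

*The measure.* Let $\nu_0$ give each $a\in\mathcal L'$ the mass $V(2\pi)^{-N/2}e^{-|a|^2/2}$. The projection of $e^{i\theta\cdot x}$ onto degrees at most $2r$ has squared norm
$$e^{-|\theta|^2}\sum_{l\le2r}|\theta|^{2l}/l!\ \le\ 4^re^{-|\theta|^2/2}.$$
By a volume argument, at most $(2l+3)^N\le5^{lr}$ points of $\mathcal L$ satisfy $l\lambda\le|\theta|<(l+1)\lambda$, for $l\ge1$. Poisson summation therefore gives, for $q\in\mathcal H_{2r}$,
$$\Big|\int q\,d\nu_0-\mathbb Eq\Big|\le\sum_{\theta\in\mathcal L\setminus\{0\}}\big|\mathbb E[q\,e^{i\theta\cdot x}]\big|\le2^r\|q\|_2\sum_{l\ge1}(5e^{-36})^{lr}\le9^{-r}\delta\,\|q\|_2,$$
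where $\delta=e^{-30r}$.

By Lemma 9, $\int q\,d\nu_0=\mathbb E[(1+\eta)q]$ on $\mathcal H_{2r}$ for some $\eta$ with $|\eta|\le\delta$. Thus
$$\nu=\frac{\nu_0+(\delta-\eta)\gamma}{1+\delta}$$
is a matching probability measure.

*The gap.* We have $d=0$ on $S$ and $d(x)\le|x|$ everywhere. Also $\int|x|^{2j}d\nu=\mathbb E|x|^{2j}\le N(N+2j)^{j-1}$. Hence
$$\int d^2\,d\nu\le2\delta N+\int_{|x|>R}|x|^2d\nu\le2\delta N+NC_1^{-(j-1)}\le2\delta N+\frac{eN^2}{C_1r}.$$
Since $s^2=N^2/((96e)^2r)$, the first term is at most $s^2/16$. So is the second, for $C_1$ large enough.

As $f=(|x|^2-d^2)/2$ and the second moments of $\nu$ and $\gamma$ agree, (10) gives $\int f\,d\nu-\mathbb Ef\ge s^2/16$. ∎

*Proof of Theorem 4.* **The range $r\ge K$.** By monotonicity we may assume $r\ge2$. Put $u=r/K\ge1$ and $N=\lfloor c_1K/\log(2u)\rfloor$, where $c_1$ is a small universal constant. Then $N\le r$.

Suppose $N\ge1$. For small $c_1$ this forces $K\ge4$, so that $\log k\ge K/2$. Also
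$$N\log\frac{Cr}N\le\frac{c_1K}{\log(2u)}\log\frac{2Cu\log(2u)}{c_1}\le\frac K2$$
for all $u\ge1$, if $c_1$ is small enough. The function in Lemma 10 thus has at most $k$ nonzero pieces. It satisfies $\omega_f\le R\sqrt N\le CN\sqrt{\log(2u)}$. By (9),
$$\Gamma^{\rm mom}(k,r)\ge\frac{cN}{r\sqrt{\log(2u)}}\ge\frac{cK}{r\log^{3/2}(2u)} .$$

Suppose $N=0$. Then $K\le C\log(2u)$, and so $\log(2r)\le C\log(2u)$. Apply Lemma 10 in dimension one. The resulting $f$ is an affine function plus a combination of hinges $(x-t)^+$, with nonnegative coefficients of sum at most $2R\le C\sqrt{\log(2r)}$.

Some hinge therefore has gap at least $c/(r\sqrt{\log(2r)})$. A hinge has one nonzero piece and width $1/\sqrt{2\pi}$. So (9) again gives $\Gamma^{\rm mom}(k,r)\ge cK/(r\log^{3/2}(2u))$.

**The range $r\le K$.** We first show that
$$\Gamma^{\rm mom}(k,r)\ge\tfrac1{20}\sqrt{r/K}\;k^{1/2r}-1 .\tag{11}$$
This is trivial if $k^{1/2r}<10$. Otherwise put
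$$t=\sqrt{2r}\,\big(k^{1/2r}/5-1\big)\ge\sqrt{2r}\,k^{1/2r}/10 .$$
In one dimension, $|H_l(t)|=|\mathbb E(t+iG)^l|\le(t+\sqrt{2r})^l$ for $l\le2r$. Consequently
$$\sum_{l\le2r}\frac{H_l(t)^2}{l!}\le\big(k^{1/2r}/5\big)^{4r}e^{2r}\le k^2\,9^{-2r}.$$
Thus $|q(t)|/k\le9^{-r}\|q\|_2$ on $\mathcal H_{2r}$, and Lemma 9 gives $\eta$ with $|\eta|\le1$ and $q(t)/k=\mathbb E[\eta q]$.

Adding an atom of mass $1/k$ at $t$ to $(1-\eta)\gamma$ therefore produces a matching measure. Its $k$-fold product is also matching. Under this product, some coordinate equals $t$ with probability at least $1-1/e$. Take $f=\max(0,x_1,\dots,x_k)$, for which $\mathbb Ef=\omega_f\le\sqrt{2K}$. Then (9) gives (11).

By the first part of the proof, $\Gamma^{\rm mom}(k,r)\ge\Gamma^{\rm mom}(k,K)\ge c$. This absorbs the term $-1$ in (11). ∎

## References

S. D. Ahipasaoglu, X. Li and K. Natarajan (2019). A convex optimization approach for computing correlated choice probabilities with many alternatives. *IEEE Trans. Automat. Control* 64, 190–205.

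D. Bertsimas, K. Natarajan and C.-P. Teo (2006). Persistence in discrete optimization under data uncertainty. *Math. Program.* 108.

D. Bertsimas and I. Popescu (2005). Optimal inequalities in probability theory: a convex optimization approach. *SIAM J. Optim.* 15.

J. W. S. Cassels (1959). *An Introduction to the Geometry of Numbers.* Springer.

I. Diakonikolas, D. M. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

A. Eskenazis and P. Ivanisvili (2020). Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178.

R. van Handel (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

S. Janson (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

A. R. Klivans, K. Stavropoulos and A. Vasilyan (2026). Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.

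J. B. Lasserre (2002). Bounds on measures satisfying moment conditions. *Ann. Appl. Probab.* 12.

J. R. Lee, P. Raghavendra and D. Steurer (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.

R. Meka (2015). A polynomial time approximation scheme for computing the supremum of Gaussian processes. *Ann. Appl. Probab.* 25, 465–476.

V. K. Mishra, K. Natarajan, H. Tao and C.-P. Teo (2012). Choice prediction with semidefinite optimization when utilities are correlated. *IEEE Trans. Automat. Control* 57, 2450–2463.

N. Rontsis, M. A. Osborne and P. J. Goulart (2017). Distributionally ambiguous optimization for batch Bayesian optimization. arXiv:1707.04191.

C. Schlosser, M. Tacchi and A. Lazarev (2024). Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

M. Talagrand (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd edition. Springer.

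*A counterexample to Mendel–Naor heat smoothing for $1<p<2$.* arXiv:2612.36345.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578.
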